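# Globally Convergent Alternating Minimization Attains the Exact Minimax Risk in Kernel Nonparametric Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression of a sum of $d$ products of $K$ functions from reproducing kernel Hilbert spaces (RKHSs). Suzuki et al. (2016) showed that alternating minimization attains the minimax rate when the components are incoherent and the initial solution is close to the truth. We give an alternating minimization procedure that converges linearly from every initial point and has no tuning parameter. It needs no incoherence, lower bound on the signal, sup-norm condition or independence of the inputs. For independent inputs, Gaussian noise and power-law eigenvalues, it attains the minimax risk *including the leading constant*, which we determine. When the modes share a kernel, this constant grows with the rank as $d^{2s/(1+s)}$, where $s<1$ is the complexity of the RKHS.

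## 1 Introduction

Low-rank tensors describe interactions among several data sources with few parameters. Fitting them is a non-convex problem, and alternating minimization is the usual method. For linear tensor models, its known guarantees typically rest on well-separated factors and a careful initialization [5, 6].

In the nonparametric model, each factor is a function in an RKHS [4]. Gaussian process estimators attain the minimax rate under weak assumptions, but they require posterior sampling [2]. Suzuki et al. [1] proved that $t$ sweeps of alternating minimization give a squared error of

$$O\big(dKn^{-\frac1{1+s}}\log(dK)+dK(3/4)^t\big).$$

Their theorem is local, and they left the choice of the initial solution open. They also suggested that stronger assumptions may be the price of computational efficiency.

In this paper, we show that an efficient alternating method needs neither a good initial solution nor identifiable components. Roughly speaking, for independent inputs, $O(\log n/\log\log n)$ sweeps from zero give

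$$\|\hat f-f^*\|_{L_2}^2\le\big(C_{\rm P}\,\mathcal J_d^*+o(1)\big)(\sigma^2/n)^{\frac1{1+s}}$$

uniformly over the whole model. Here $\sigma^2$ is the noise variance, $C_{\rm P}$ is Pinsker's constant, and $\mathcal J_d^*$ is given by a variational formula. We prove a lower bound with the same constant.

Our iteration differs from that of [1]. It alternates over the modes of an objective that is strongly convex, although its penalty is not convex.

## 2 Problem setting: nonlinear tensor model

Let $K\ge2$. We observe i.i.d. pairs $(x_i,y_i)_{i=1}^n$, where $x_i=(x_i^{(1)},\dots,x_i^{(K)})$ has law $P$ with marginals $P_k$, and

$$y_i=f^*(x_i)+\epsilon_i .$$

Mode $k$ carries a separable RKHS $\mathcal H_k$ with a measurable kernel $\mathrm k_k$. The true function belongs to

$$\mathcal F_d(R)=\Big\{\sum_{r=1}^d\prod_{k=1}^Kf_{r,k}(x^{(k)}):\ \|f_{r,k}\|_{\mathcal H_k}\le R\Big\}.$$

Components may vanish, coincide or nearly cancel. Kernels that depend on $r$ are discussed after Corollary 2.

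We write $\|\cdot\|_n$ for the empirical $L_2$-norm and $|\cdot|$ for the Euclidean norm. For a matrix $\Theta$, the operator norm, Frobenius norm and singular values are $\|\Theta\|$, $\|\Theta\|_F$ and $\sigma_i(\Theta)$.

## 3 Alternating regularized least squares algorithm

Put $\eta=1/\log n$ and $\lambda=\eta^{-5}/n$.

**Basis.** Let $\hat\mu_{k,1}\ge\hat\mu_{k,2}\ge\cdots$ be the positive eigenvalues of the matrix $(\mathrm k_k(x_i^{(k)},x_{i'}^{(k)})/n)_{i,i'}$. Let $\hat\phi_{k,j}\in\mathcal H_k$ be the corresponding kernel principal components, with $\|\hat\phi_{k,j}\|_n=1$. Round each $\hat\mu_{k,j}$ up to the nearest integer power $\tilde\mu_{k,j}$ of $e^{-\eta}$. Define

$$\Lambda=\Big\{\nu:\prod_k\tilde\mu_{k,\nu_k}\ge\lambda\Big\},\qquad \hat\phi_\nu=\prod_k\hat\phi_{k,\nu_k},\qquad f_\theta=\sum_{\nu\in\Lambda}\theta_\nu\hat\phi_\nu .$$

For kernels bounded by one, $\sum_j\hat\mu_{k,j}\le1$, so $|\Lambda|\le e^{K\eta}\eta^5n$.

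Let $\kappa\le\bar\kappa$ be the extreme eigenvalues of $G=(\langle\hat\phi_\nu,\hat\phi_{\nu'}\rangle_n)_{\nu,\nu'\in\Lambda}$, and let $\hat\sigma=\min_\theta\|y-f_\theta\|_n$. If $\Lambda$ is empty or $\kappa=0$, we output zero.

**Blocks.** Given $\nu\in\Lambda$, let $k$ be the first mode that minimizes $\tilde\mu_{k,\nu_k}$. Put $u=\tilde\mu_{k,\nu_k}$ and $u'=\prod_{l\ne k}\tilde\mu_{l,\nu_l}$.

- If $u'\ge\sqrt u$, assign $\nu$ to the *main block* $(k,u)$.
- Otherwise, assign $\nu$ to the *side block* $(k,u,u')$.

Membership depends on $\nu_k$ only through $u$. The coefficients in a nonempty block $b$ therefore form an $m_b\times q_b$ matrix $\theta_b$, with rows indexed by $\nu_k$ and columns by $\nu_{-k}=(\nu_l)_{l\ne k}$. We write $\theta_{[k]}$ for the collection of blocks of mode $k$.

**Objective.** Define

$$\psi_\tau(z)=\int_0^z\frac{\sqrt{x^2+4\tau^2}-x}2\,dx,\qquad \Psi_\tau(\Theta)=\sum_i\psi_\tau(\sigma_i(\Theta)),$$

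$$\tau_b=(1+\sqrt\eta)\,\frac{\hat\sigma\sqrt{\bar\kappa}}{\kappa\sqrt n}\Big(\sqrt{m_b}+\frac{\sqrt{q_b}}\eta\Big).$$

We minimize

$$F(\theta)=\mathcal L(\theta)+\kappa\sum_b\Psi_{\tau_b}(\theta_b),\qquad \mathcal L(\theta)=\tfrac12\|y-f_\theta\|_n^2 .$$

---

**Algorithm 1.** Fix $\iota\in\{0,1\}$ and start from any $\theta=\theta^{(0)}$.

For $t=1,2,\dots$:

1. For $k=1,\dots,K$, replace $\theta$ by $\theta+\Delta$, where $\Delta$ is supported on the blocks of mode $k$ and minimizes
$$F(\theta+\Delta)+\tfrac\iota2\,\Delta^\top(\bar\kappa I-G)\Delta.\tag{1}$$
2. Set $\theta^{(t)}=\theta$ and $\hat f^{(t)}=f_\theta$.

---

The choice $\iota=0$ is exact alternating minimization. For $\iota=1$, von Neumann's trace inequality gives the update in closed form. Take the singular value decomposition of each mode-$k$ block of $\theta-\nabla\mathcal L(\theta)/\bar\kappa$. Replace each singular value $z$ by zero if $\bar\kappa z\le\kappa\tau_b$, and otherwise by the solution $x$ of $\bar\kappa(z-x)=\kappa\psi_{\tau_b}'(x)$, which reduces to a quadratic equation. The preprocessing costs $O(Kn^3)$ operations, and for large $n$ each such sweep costs $O(n^2)$.

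## 4 Assumptions for the convergence analysis

**Assumption 1 (Boundedness).** We have $\sup_x\mathrm k_k(x,x)\le1$ for all $k$. The noise is independent of the inputs, with mean zero, variance $\sigma^2>0$ and sub-Gaussian norm at most $L$.

Let $T_k$ be the covariance operator on $\mathcal H_k$, defined by $\langle f,T_kg\rangle_{\mathcal H_k}=\langle f,g\rangle_{L_2(P_k)}$. Denote its eigenvalues by $\mu_{k,1}\ge\mu_{k,2}\ge\cdots$.

**Assumption 2 (Complexity).** For some $0<s<1$, we have $c_k:=\limsup_jj^{1/s}\mu_{k,j}<\infty$ for all $k$.

This is equivalent to the entropy number condition of [1]; see [16]. A finite-dimensional mode, such as a task index in multitask learning, has $c_k=0$.

**Assumption 3 (Design).** For some $B\ge1$, the density of $P$ with respect to $P_1\times\dots\times P_K$ lies in $[B^{-1},B]$.

The setting of [1] is $B=1$. Set

$$p=\frac s{1+s},\qquad \delta_n=\Big(\frac{\sigma^2}n\Big)^{\frac1{1+s}},\qquad C_{\rm P}=\Big(\frac{1+s}s\Big)^p(1+2s)^{-\frac1{1+s}} .$$

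**Definition (Tensor complexity).** For vectors $g_{r,k}$ in Hilbert spaces and functions $a_{r,k}\in L_2(P_k)$, form the $d\times d$ matrices

$$\Gamma_k=(\langle g_{r,k},g_{r',k}\rangle)_{r,r'},\qquad A_k=\Big(\prod_{l\ne k}\langle a_{r,l},a_{r',l}\rangle_{L_2}\Big)_{r,r'},$$

and let

$$\mathcal J(g,a)=\sum_kc_k^p\operatorname{tr}\big[(\Gamma_k^{1/2}A_k\Gamma_k^{1/2})^p\big].$$

For $f=\sum_r\prod_kf_{r,k}$, let $\mathcal J(f)$ be the value at $g_{r,k}=a_{r,k}=f_{r,k}$, with $\Gamma_k$ computed in $\mathcal H_k$. Finally, let

$$\mathcal J_d^*=\sup\big\{\mathcal J(g,a):\ g_{r,k}\in\mathbb R^d,\ a_{r,k}\in\mathcal H_k,\ |g_{r,k}|^2+\|a_{r,k}\|_{\mathcal H_k}^2\le R^2\big\}.$$

The $k$th trace is the sum of the $2p$th powers of the singular values of $\sum_rg_{r,k}\otimes\prod_{l\ne k}a_{r,l}$. In particular, $\mathcal J(f)$ does not depend on the representation of $f$.

In $\mathcal J_d^*$, each factor divides its norm between two parts. The high-frequency part $g$ is hard to estimate. The low-frequency part $a$ amplifies the errors in the other modes.

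## 5 Global linear convergence and exact minimax optimality

Below, the constants $C$, the $o(1)$ terms and the meaning of "large $n$" depend only on $d,K,R,B,\sigma,L,s$ and the eigenvalue sequences. They are uniform over $f^*\in\mathcal F_d(R)$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $f^*\in\mathcal F_d(R)$, and $n$ is large. With probability at least $1-n^{-2}$, we have $F(0)\le C$ and, for every $\theta^{(0)}$ and every $t\ge1$,*

$$\|\hat f^{(t)}-f^*\|_{L_2(P)}\le\Big[\big(C_BC_{\rm P}\min\{\mathcal J(f^*),\mathcal J_d^*\}+o(1)\big)\delta_n\Big]^{1/2}+C\big[F(\theta^{(0)})\,\omega_n^t\big]^{1/2},$$

*where*

$$C_B=B(2B^2-1)^2(1+3B^3-3B^{-1}),\qquad \omega_n=1-\frac1{1+4K(B^2-1+C\eta)^2}.$$

*For independent inputs, $C_B=1$ and $\omega_n=O(1/\log^2n)$.*

Starting from zero, the second term is negligible after $O(\log n)$ sweeps, or $O(\log n/\log\log n)$ sweeps if $B=1$. The algorithm is not given $d,R,s,\sigma$ or $P$.

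To compare with [1], let $v_r=\prod_k\|f^*_{r,k}\|_{L_2}$. Their condition (A1-2) is

$$\max\{v_r,1\}\,\|f^*_{r,k}\|_{\mathcal H_k}/\|f^*_{r,k}\|_{L_2}\le R\quad\text{for all }r,k.\tag{2}$$

**Corollary 2.** *If in addition $B=1$ and (2) holds, then on the same event, for $\theta^{(0)}=0$ and $t\ge\log n/\log\log n$,*

$$\|\hat f^{(t)}-f^*\|_{L_2}^2\le\Big(C_{\rm P}\,d\sum_k(c_kR^2)^p+o(1)\Big)\delta_n .$$

*Proof.* After rescaling the factors, (2) gives $f^*\in\mathcal F_d(R)$. Since $2p<1$, the map $\Theta\mapsto\sum_i\sigma_i(\Theta)^{2p}$ is subadditive [22]. Hence

$$\mathcal J(f^*)\le\sum_{r,k}\Big(c_k\|f^*_{r,k}\|_{\mathcal H_k}^2\prod_{l\ne k}\|f^*_{r,l}\|_{L_2}^2\Big)^p\le d\sum_k(c_kR^2)^p.\qquad\square$$

Relative to Theorem 3 of [1], this removes the factor $\log(dK)$. It also removes from the leading term the factor $\hat R^{2K}\ge(16R)^{2K}$, which is hidden in their $O(\cdot)$ and explicit in their Corollary A.2. We do not use their conditions on the initial solution, on incoherence, on $\min_rv_r$, or on the sup-norm.

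In [1], the kernel may depend on $r$. If a mode has $M$ distinct kernels, we use their average. Squared RKHS norms then grow by at most $M$, and by Weyl's inequality the largest $c_k$ grows by at most $M^{1/s}$. Thus Theorem 1 still applies, and Corollary 2 holds with an extra factor $M$. We do not claim a sharp constant in that case.

The next theorem shows that the constant in Theorem 1 is optimal.

**Theorem 3.** *Suppose that Assumptions 1–3 hold with $B=1$, the noise is Gaussian, and $j^{1/s}\mu_{k,j}\to c_k$ for every $k$.*

*(i) We have*

$$\lim_{n\to\infty}\delta_n^{-1}\inf_{\hat f}\sup_{f^*\in\mathcal F_d(R)}\mathrm E\|\hat f-f^*\|_{L_2}^2=C_{\rm P}\,\mathcal J_d^* .$$

*The limit is attained by $\lceil\log n\rceil$ sweeps of Algorithm 1 from zero, with the output clipped at $\pm\log n$.*

*(ii) Suppose that $R^2\mu_{k,d}>1$ for all $k$. Fix $v_{\min}<1<v_{\max}$ and $\mu^*>0$. Consider the functions that satisfy (2) and $v_{\min}\le v_r\le v_{\max}$, and whose factors in each mode have pairwise $L_2$-cosines at most $\mu^*$ in absolute value. Over this class, the corresponding lower limit is at least*

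$$C_{\rm P}\sum_{r,k}\big(c_k(R^2-\mu_{k,r}^{-1})\big)^p .$$

Part (ii) concerns the incoherent class of [1]. Its constant and that of Corollary 2 have a ratio tending to one as $R\to\infty$.

We can evaluate $\mathcal J_d^*$ exactly for rank one, and in general up to a factor independent of $d$, $K$ and $R$.

**Proposition 4.** *Suppose that all modes have the same eigenvalues $\mu_j\sim cj^{-1/s}$, with $c>0$. Put $\gamma=s/(1-s)$ and $\zeta=\sum_j(\mu_j/\mu_1)^\gamma<\infty$. Let $Z_d$ be the sum of the $d$ largest numbers $\prod_{l=1}^{K-1}(\mu_{j_l}/\mu_1)^\gamma$, counted with multiplicity. Then*

$$\mathcal J_1^*=K^{1-p}\big(cR^{2K}\mu_1^{K-1}(1-1/K)^{K-1}\big)^p,\qquad \frac1{2\zeta}\le\frac{\mathcal J_d^*}{\mathcal J_1^*\,d^{2p}Z_d^{1-2p}}\le1 .$$

Since $1\le Z_d\le\min\{d,\zeta^{K-1}\}$, the minimax constant for fixed $K$ and $R$ has order $d^{2s/(1+s)}=o(d)$. For a shared kernel, the lower bound $dKn^{-1/(1+s)}$ quoted in [1] therefore cannot hold on $\mathcal F_d(R)$ with a constant independent of $d$.

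## 6 Relation to existing works

The closest works are [1] and the Bayesian analyses [2, 3], which concern rates and do not identify the constant. Spectral penalties for this model were proposed in [4]. Ridge regression in a tensor product Sobolev space needs no initialization, but its rate contains a power of $\log n$ that grows with $K$ [7]; see [8] for a recent extension to general losses. For finite tensors, [6] handles correlated but robustly linearly independent factors. We know of no earlier determination of the exact minimax risk over $\mathcal F_d(R)$.

Several of our ingredients are known.

- The optimal linear weights and the Gaussian prior for an ellipsoid are Pinsker's [9]. Slowly growing blocks with slightly inflated thresholds are a standard route to sharp adaptation [10].
- Our shrinkage rule is the positive-part Efron–Morris rule [11], a matrix form of the nonnegative garrote [13]. Matsuda [12] proved that blockwise Efron–Morris estimation is exactly adaptive over multivariate Sobolev ellipsoids in a Gaussian sequence model. This is the closest precedent for our treatment of a single mode.
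- Cutting a hyperbolic cross into thin matrices is used to bound ranks in approximation theory [14].
- The descent argument in Lemma A.1 is standard for proximal alternating minimization [15].

What is new is the reduction of the multilinear model, with an unknown random design and no identifiability, to $K$ families of tall low-rank matrices. This reduction yields the global guarantee and the constant $\mathcal J_d^*$, in which the modes interact.

## 7 Conclusion

We have shown that an alternating minimization procedure converges globally and attains the exact minimax risk in nonparametric tensor learning. The result is asymptotic for fixed $d$ and $K$, the $o(1)$ term may decay slowly, and the output need not have rank $d$. Global convergence of the original iteration of [1] is not addressed here.

---

# Supplementary material

## A Proof of global linear convergence

### A.1 Convergence analysis

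Let $\mathcal H=\bigotimes_k\mathcal H_k$, so that $\|f^*\|_{\mathcal H}\le dR^K$. The functions $\hat e_{k,j}=\hat\mu_{k,j}^{1/2}\hat\phi_{k,j}$ are orthonormal eigenvectors of the empirical covariance operator $\hat T_k$ on $\mathcal H_k$. Write $\hat\mu_\nu$ and $\hat e_\nu$ for the corresponding products over the modes. For every multi-index $\nu$, put

$$\theta^*_\nu=\sum_r\prod_k\langle f^*_{r,k},\hat\phi_{k,\nu_k}\rangle_n=\hat\mu_\nu^{1/2}\langle f^*,\hat e_\nu\rangle_{\mathcal H}.$$

When used as a parameter, $\theta^*$ is restricted to $\Lambda$. These two expressions give

$$\operatorname{rank}\theta_b^*\le d\ \text{ for every block }b,\qquad \sum_\nu(\theta_\nu^*)^2/\hat\mu_\nu\le C.\tag{3}$$

Define

$$f^\perp=f^*-f_{\theta^*},\qquad \xi_\nu=\frac1{\kappa n}\sum_i\epsilon_i\hat\phi_\nu(x_i).$$

Let $\mathcal S_\tau$ replace each singular value $z$ of a matrix by $(z-\tau^2/z)_+$, keeping zero singular values at zero. We compare the iterates with the auxiliary vector $\tilde\theta$ given by

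$$\tilde\theta_b=\mathcal S_{\tau_b}(\theta_b^*+\xi_b).$$

*Proof of Theorem 1.* Work on the events of Lemmas A.4 and A.5. Together they have probability at least $1-n^{-2}$, and they give $F(0)\le C$. By Lemma A.1, $F$ is $\kappa/2$-strongly convex. Let $\hat\theta$ be its minimizer.

We have

$$\nabla\mathcal L(\tilde\theta)=G(\tilde\theta-\theta^*)-\kappa\xi-h,\qquad h_\nu=\langle f^\perp,\hat\phi_\nu\rangle_n,$$

where $|h|\le\sqrt{\bar\kappa}\,\|f^\perp\|_n\le C\sqrt\lambda$. By Lemma A.2(i), $\theta_b^*+\xi_b-\tilde\theta_b$ is a subgradient of $\Psi_{\tau_b}$ at $\tilde\theta_b$. Therefore

$$(G-\kappa I)(\tilde\theta-\theta^*)-h\in\partial F(\tilde\theta).$$

Strong convexity bounds $|\hat\theta-\tilde\theta|$ by $2/\kappa$ times the norm of this vector. Hence

$$|\hat\theta-\theta^*|\le(2\bar\kappa/\kappa-1)\,|\tilde\theta-\theta^*|+C\sqrt\lambda .$$

Since $\bar\kappa/\kappa\le B^2+C\eta$ and $F\ge0$, Lemma A.1 also gives

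$$|\theta^{(t)}-\hat\theta|^2\le(4/\kappa)\,\omega_n^tF(\theta^{(0)}).$$

Finally, Lemma A.4(c) gives

$$\|\hat f^{(t)}-f^*\|_{L_2}\le\sqrt{B+C\eta}\;|\theta^{(t)}-\theta^*|+C\sqrt\lambda .$$

Combine these three bounds with Lemma A.3, and note that $\lambda=o(\delta_n)$. $\square$

### A.2 Key lemmas

The function $\psi_\tau(z)+z^2/4$ has the nonnegative increasing derivative $\sqrt{z^2+4\tau^2}/2$ for $z>0$, so its even extension is convex. The sum of an even convex function over the singular values is a convex function of the matrix [19]. Thus

$$\Psi_\tau+\tfrac14\|\cdot\|_F^2\ \text{ is convex}.\tag{4}$$

By a subgradient of $\Psi_\tau$ at $\Theta$ we mean a subgradient of (4), minus $\Theta/2$.

**Lemma A.1.** *If $\kappa>0$, then $F$ is $\kappa/2$-strongly convex. Each sweep multiplies $F-\min F$ by at most $x/(1+x)$, where $x=4K(\bar\kappa/\kappa-1)^2$.*

*Proof.* Strong convexity follows from $G\succeq\kappa I$ and (4).

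Suppose that a sweep takes $\theta$ to $\theta^+=\theta+\Delta$. Each objective (1) is $\kappa/2$-strongly convex, dominates $F$, and equals $F$ at the current point. Summing over the modes gives

$$F(\theta)-F(\theta^+)\ge\kappa|\Delta|^2/4 .$$

The penalty is separable over the modes. The optimality conditions of (1) therefore give $z\in\partial F(\theta^+)$ with

$$z_{[k]}=\iota(G_{kk}-\bar\kappa I)\Delta_{[k]}+\sum_{l>k}G_{kl}\Delta_{[l]},$$

where $G_{kl}$ is the submatrix of $G$ for modes $k$ and $l$. As $\|G-\bar\kappa I\|=\bar\kappa-\kappa$, we have $|z_{[k]}|\le(\bar\kappa-\kappa)|\Delta|$. By strong convexity,

$$F(\theta^+)-\min F\le|z|^2/\kappa\le x\,\big(F(\theta)-F(\theta^+)\big).$$

Rearranging proves the claim. $\square$

For $v>0$, define the risk of the best linear filter by

$$\rho_v(\Theta)=\min_W\big\{\|\Theta(I-W)\|_F^2+v\|W\|_F^2\big\}=\sum_i\frac{v\,\sigma_i(\Theta)^2}{v+\sigma_i(\Theta)^2}.\tag{5}$$

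The minimizer $W_0=\Theta^\top\Theta(\Theta^\top\Theta+vI)^{-1}$ satisfies $0\preceq W_0\preceq I$ and $\operatorname{tr}W_0=\rho_v(\Theta)/v\le\operatorname{rank}\Theta$.

**Lemma A.2.** *(i) $\mathcal S_\tau(Z)$ minimizes $\frac12\|Z-\cdot\|_F^2+\Psi_\tau$, and $\mathcal S_\tau$ is 2-Lipschitz in the Frobenius norm.*

*Now let $Z=\Theta+\Xi$, with $\operatorname{rank}\Theta\le d$ and $\|\Xi\|\le\tau$.*

*(ii) We have $\|\mathcal S_\tau(Z)-\Theta\|_F^2\le\min\{9\|\Theta\|_F^2,\,8d\tau^2\}$.*

*(iii) If $\Theta^\top\Xi=0$, $\Xi^\top\Xi\succeq(\tau^2-D)I$ and $\tau^2\le v+D$, then*

$$\|\mathcal S_\tau(Z)-\Theta\|_F^2\le(1+3D/v)\,\rho_v(\Theta).$$

*Proof.* (i) Von Neumann's inequality reduces the problem to the singular values. The scalar minimizer is zero for $z\le\tau$. For $z>\tau$ it solves $z-x=\psi_\tau'(x)$, which gives $x=z-\tau^2/z$. By (4) the objective is $1/2$-strongly convex, so its minimizer is 2-Lipschitz in $Z$.

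(ii) The first bound follows from (i) and $\mathcal S_\tau(\Xi)=0$. For the second, $\sigma_{d+1}(Z)\le\tau$, so the error has rank at most $2d$. Its operator norm is at most $\|\mathcal S_\tau(Z)-Z\|+\|\Xi\|\le2\tau$.

(iii) Write $\mathcal S_\tau(Z)=Z\hat W$, where $\hat W=(I-\tau^2(Z^\top Z)^{-1})_+$ is zero on the kernel of $Z$. Consider the convex function

$$Q(W)=\|Z-ZW\|_F^2+2\tau^2\operatorname{tr}W.$$

Its gradient at $\hat W$ is $2(\tau^2I-Z^\top Z)_+$, which is positive semidefinite and orthogonal to $\hat W$. Hence $\hat W$ minimizes $Q$ over $W\succeq0$.

Put $E=\tau^2I-\Xi^\top\Xi$, so that $0\preceq E\preceq DI$. Using $\Theta^\top\Xi=0$, we find for symmetric $W$ that

$$Q(W)=\|ZW-\Theta\|_F^2+2\operatorname{tr}(EW)+\|\Xi\|_F^2 .$$

Since $\operatorname{tr}(E\hat W)\ge0$, the inequality $Q(\hat W)\le Q(W_0)$ yields

$$\|Z\hat W-\Theta\|_F^2\le\|\Theta(I-W_0)\|_F^2+\tau^2\|W_0\|_F^2+2D\operatorname{tr}W_0\le\rho_v(\Theta)+3D\operatorname{tr}W_0.\qquad\square$$

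**Lemma A.3.** *On the events of Lemmas A.4 and A.5,*

$$|\tilde\theta-\theta^*|^2\le\big((1+3B^3-3B^{-1})\,C_{\rm P}\min\{\mathcal J(f^*),\mathcal J_d^*\}+o(1)\big)\delta_n .$$

*Proof.* There are at most $C\eta^{-2}$ rounded eigenvalue levels in $[\lambda,1]$, and hence at most $C\eta^{-4}$ blocks.

*Step 1: side blocks are negligible.* For $b=(k,u,u')$, put $u_b=uu'$. The inequality $u'<\sqrt u$ gives $u\ge u_b^{2/3}$. The choice of $k$ gives $u'\ge u^{K-1}$, and so $u'\ge u_b^{1-1/K}$. By Lemma A.4(b),

$$m_b+q_b\le C\eta^{-K}u_b^{-s'},\qquad s'=\frac{sK}{K+1}<s .$$

Let $u_*=n^{-1/(1+s')}$ and apply Lemma A.2(ii). By (3), the side blocks with $u_b\le u_*$ contribute at most $9\sum_b\|\theta_b^*\|_F^2\le Cu_*$. Every other side block contributes at most

$$8d\tau_b^2\le C\eta^{-K-2}u_*^{-s'}/n=C\eta^{-K-2}u_*.$$

The total is $o(\delta_n)$ because $s'<s$.

*Step 2: main blocks perform as well as the best linear filter.* Let $v_b,w_b,U_b$ be as in Lemma A.5, and put $\Xi=(I-U_bU_b^\top)\xi_b$. Then

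$$\theta_b^{*\top}\Xi=0,\qquad\|\Xi\|\le\tau_b,\qquad \Xi^\top\Xi\succeq(B^{-1}v_b-Cw_b)I .$$

So Lemma A.2(iii) applies with $v=v_b$ and $D=(B^3-B^{-1})v_b+Cw_b$. Replacing $\Xi$ by $\xi_b$ changes the estimate by at most $2\|U_b^\top\xi_b\|_F$. Using $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$ and $\rho_{v_b}(\theta_b^*)\le dv_b$, we obtain

$$\|\tilde\theta_b-\theta_b^*\|_F^2\le(1+3B^3-3B^{-1}+C\sqrt\eta)\,\rho_{v_b}(\theta_b^*)+C\eta^{-3}q_b/n .$$

A main block has $q_b\le C\eta^{-K}u^{-s/2}\le C\eta^{-K}n^{s/2}$. Since $1-s/2>1/(1+s)$, the last terms sum to $o(\delta_n)$.

It remains to bound $\sum_b\rho_{v_b}(\theta_b^*)$ over the main blocks. Those with $u>\eta$ have at most $C\eta^{-s}$ rows in total, so they contribute $O(\eta^{-s}/n)=o(\delta_n)$.

*Step 3: Pinsker weights within one mode.* Fix $k$ and let $I_k=\{j:\lambda\le\tilde\mu_{k,j}\le\eta\}$. By Lemma A.4(a),

$$\tilde\mu_{k,j}\le\min\{\eta,(1+C\eta)\mu_{k,j}\}\le c'j^{-1/s}\qquad(j\in I_k)$$

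for a deterministic positive $c'=c_k+o(1)$.

Consider the mode-$k$ unfolding of the full array $\theta^*$. For each level $u\in[\lambda,\eta]$, let $Y_u$ consist of its rows with $\tilde\mu_{k,j}=u$. The main block $b=(k,u)$ of $\theta^*$ is a column submatrix of $Y_u$, so $\rho_{v_b}(\theta_b^*)\le\rho_{v_b}(Y_u)$.

Let $(\beta_i,z_i)$ be the eigenpairs with $\beta_i>0$ of

$$S_k=\sum_uu^{-1}Y_u^\top Y_u .$$

The rows of every $Y_u$ lie in the span of the orthonormal vectors $z_i$. In (5), take $W=\sum_i(1-\sqrt{\alpha_i/u})_+z_iz_i^\top$ with $\alpha_i>0$. The bias terms sum to at most $\sum_i\alpha_i\beta_i$. For the variance terms,

$$\sum_{j\in I_k}\Big(1-\sqrt{\alpha/\tilde\mu_{k,j}}\Big)_+^2\le\int_0^\infty\Big(1-\sqrt{\alpha/c'}\,x^{\frac1{2s}}\Big)_+^2dx=\frac{(c'/\alpha)^s}{(1+s)(1+2s)} .$$

Optimizing each $\alpha_i$ gives

$$\sum_{b=(k,u):\,u\le\eta}\rho_{v_b}(\theta_b^*)\le\sum_i\min_{\alpha>0}\Big\{\alpha\beta_i+\frac{\sigma^2(c'/\alpha)^s}{n(1+s)(1+2s)}\Big\}=C_{\rm P}\,\delta_n\,(c')^p\operatorname{tr}(S_k^p).\tag{6}$$

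*Step 4: combining the modes.* Let $g_{r,k}$ be the $\mathcal H_k$-projection of $f^*_{r,k}$ onto the span of $\{\hat e_{k,j}\}_{j\in I_k}$. Let $\hat\Gamma_k$ be the Gram matrix of these projections in $\mathcal H_k$.

Row $j$ of the unfolding equals $\hat\mu_{k,j}^{1/2}\sum_r\langle f^*_{r,k},\hat e_{k,j}\rangle_{\mathcal H_k}\,t_r^\top$, where

$$t_r=\Big(\prod_{l\ne k}\langle f^*_{r,l},\hat\phi_{l,\nu_l}\rangle_n\Big)_{\nu_{-k}}.$$

The Gram matrix of the $t_r$ is $\hat A_k=(\prod_{l\ne k}\langle f^*_{r,l},f^*_{r',l}\rangle_n)_{r,r'}$. Since $\hat\mu_{k,j}\le\tilde\mu_{k,j}$, we have $S_k\preceq\sum_{r,r'}(\hat\Gamma_k)_{rr'}t_rt_{r'}^\top$. Thus

$$\operatorname{tr}(S_k^p)\le\operatorname{tr}\big[(\hat\Gamma_k^{1/2}\hat A_k\hat\Gamma_k^{1/2})^p\big].$$

The right side is monotone in $\hat\Gamma_k$. It is also uniformly continuous on bounded sets of pairs of positive semidefinite $d\times d$ matrices. We bound it in two ways.

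First, $\hat\Gamma_k$ is dominated by the $\mathcal H_k$-Gram matrix of the $f^*_{r,k}$. By Lemma A.4(a), $\hat A_k$ is within $C\eta$ of its population version. Hence

$$\sum_kc_k^p\operatorname{tr}(S_k^p)\le\mathcal J(f^*)+o(1).$$

Second, put $a_{r,k}=f^*_{r,k}-g_{r,k}$. Orthogonality gives $\|a_{r,k}\|_{\mathcal H_k}^2+\|g_{r,k}\|_{\mathcal H_k}^2\le R^2$. Moreover,

$$\|g_{r,k}\|_{L_2}^2\le\|g_{r,k}\|_n^2+2\eta R^2\le3\eta R^2 .$$

So $\hat A_k$ is within $C\sqrt\eta$ of the matrix $A_k$ formed from $a$. Embedding the span of $g_{1,k},\dots,g_{d,k}$ isometrically in $\mathbb R^d$, we get

$$\sum_kc_k^p\operatorname{tr}(S_k^p)\le\mathcal J(g,a)+o(1)\le\mathcal J_d^*+o(1).$$

Summing (6) over $k$ completes the proof. $\square$

### A.3 Technical lemmas

**Lemma A.4.** *For large $n$, the inputs satisfy the following with probability at least $1-n^{-3}$.*

*(a) $\|\hat T_k-T_k\|\le2\eta$. If $\tilde\mu_{k,j}\ge\lambda$, then $\tilde\mu_{k,j}\le(1+C\eta)\mu_{k,j}$.*

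*(b) For $x\ge\lambda$,*

$$\#\{j:\tilde\mu_{k,j}\ge x\}\le Cx^{-s},\qquad \#\Big\{\nu_{-k}:\prod_{l\ne k}\tilde\mu_{l,\nu_l}\ge x\Big\}\le C\eta^{-K}x^{-s}.$$

*(c) With $B_n=B+C\eta$, we have $B_n^{-1}\le\kappa\le\bar\kappa\le B_n$ and $\|f_\theta\|_{L_2}^2\le B_n|\theta|^2$ for all $\theta$. Also, $\|f^\perp\|_n^2+\|f^\perp\|_{L_2}^2\le C\lambda$.*

*Proof.* We use the operator Bernstein inequality [17, Eq. (3.9) and Section 3.2]. Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$. Put $V=\sum_i\mathrm EX_i^2$. If $v\ge\|V\|$ and $t^2\ge v+Ut/3$, then

$$\Pr\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le14\,\frac{\operatorname{tr}V}v\exp\Big(-\frac{t^2/2}{v+Ut/3}\Big).$$

Let $T$ be the covariance operator of a kernel $\mathrm k$ bounded by one, and put $\lambda'=\eta\lambda$. Apply the inequality to the centered versions of $z_i\otimes z_i$, where $z_i=(T+\lambda')^{-1/2}\mathrm k(x_i,\cdot)$. We may take $U=1/\lambda'$, $v=n/\lambda'$ and $t=n\eta$, and we have $\operatorname{tr}V\le n/\lambda'^2$. Outside an event of probability $14ne^{-(\log n)^2/3}$,

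$$(1-\eta)(T+\lambda')\preceq\hat T+\lambda'\preceq(1+\eta)(T+\lambda').\tag{7}$$

We use (7) for each mode and for the product kernel under $P$.

Part (a) follows from (7) and the min–max principle. It gives the first count in (b). It also gives $\sum_{j:\tilde\mu_{l,j}\ge\lambda}\tilde\mu_{l,j}^s\le C\sum_{j\le n}j^{-1}\le C/\eta$. The second count follows by Markov's inequality.

For (c), put $\bar T=\bigotimes_k\hat T_k$. Taking tensor products in (7) gives

$$\bar T\preceq(1+\eta)^K\bigotimes_k(T_k+\lambda')\preceq(1+C\eta)\bigotimes_kT_k+C\lambda' I.$$

The same bound holds with $\bar T$ and $\bigotimes_kT_k$ exchanged. Combine these bounds with Assumption 3 and with (7) for the product kernel. For every $f\in\mathcal H$, both $\|f\|_n^2$ and $\|f\|_{L_2}^2$ then lie between

$$B_n^{-1}\langle f,\bar Tf\rangle-C\lambda'\|f\|_{\mathcal H}^2\quad\text{and}\quad B_n\langle f,\bar Tf\rangle+C\lambda'\|f\|_{\mathcal H}^2 .$$

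For $f=f_\theta$, we have $\langle f,\bar Tf\rangle=|\theta|^2$ and $\|f\|_{\mathcal H}^2\le e^{K\eta}|\theta|^2/\lambda$. The function $f^\perp$ is the projection of $f^*$ onto a $\bar T$-invariant subspace on which $\bar T\preceq\lambda I$. These two facts prove (c), after enlarging $C$. $\square$

**Lemma A.5.** *Put $v_b=\sigma^2m_b/n$ and $w_b=\sqrt\eta\,v_b+\eta^{-3}q_b/n$. Let the columns of $U_b$ be an orthonormal basis of the column space of $\theta_b^*$. Condition on inputs that satisfy Lemma A.4. For large $n$, with probability at least $1-n^{-3}$, we have $F(0)\le C$, $|\hat\sigma-\sigma|\le C\eta$, and for every block*

$$\|\xi_b\|^2\le\tau_b^2\le B^3v_b+Cw_b,\qquad \xi_b^\top\xi_b\succeq(B^{-1}v_b-Cw_b)I,\qquad \|U_b^\top\xi_b\|_F^2\le C\eta^{-2}q_b/n .$$

*Proof.* By [18, Theorem 2.1], there is $c_0=c_0(L/\sigma)>0$ such that every fixed matrix $M$ satisfies

$$\Pr\big(\big||M\epsilon|-\sigma\|M\|_F\big|>\sigma t\|M\|\big)\le2e^{-c_0t^2}.\tag{8}$$

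Take $t=1/\eta$. The choice $M=I$ gives $F(0)\le C$. Taking $M$ to be the residual projection of the least squares fit gives

$$|\hat\sigma-\sigma|\le\|f^\perp\|_n+\sigma|\Lambda|/n+\sigma/(\eta\sqrt n)\le C\eta.$$

Next, let $Q$ have $m$ orthonormal rows and depend only on the inputs. Then $Q\xi=M\epsilon$ with $MM^\top=QGQ^\top/(\kappa^2n)$. By (8), with probability at least $1-2e^{-c_0t^2}$,

$$\sqrt{\kappa m}-\sqrt{\bar\kappa}\,t\le\frac{\kappa\sqrt n}\sigma|Q\xi|\le\sqrt{\bar\kappa}\,(\sqrt m+t).\tag{9}$$

For block $b$, take $t=\sqrt{q_b}/\eta$. Apply (9) to $U_b^\top\xi_b$, for which $m\le dq_b$. Apply it also to $\xi_bz$, for which $m=m_b$, as $z$ runs over an $\eta$-net of the unit sphere with at most $(3/\eta)^{q_b}$ points. The failure probability, summed over all blocks, is at most $e^{-c_1(\log n)^2}$ for some $c_1>0$.

The bound on $U_b^\top\xi_b$ is immediate. The net gives

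$$\|\xi_b\|\le\frac{\sigma\sqrt{\bar\kappa}\,(\sqrt{m_b}+\sqrt{q_b}/\eta)}{(1-\eta)\kappa\sqrt n}\le\tau_b,$$

$$\min_{|z|=1}|\xi_bz|\ge\sqrt{v_b/\kappa}-C\,\frac{\eta\sqrt{m_b}+\sqrt{q_b}/\eta}{\sqrt n}.$$

The remaining claims follow by squaring, using Lemma A.4(c) and $\sqrt{m_bq_b}/\eta\le\sqrt\eta\,m_b+\eta^{-3}q_b$. $\square$

## B Proof of exact minimax optimality

### B.1 Lower bound

Let $\phi_{k,j}$ be the $L_2$-orthonormal eigenfunctions of $T_k$ with positive eigenvalues. They are orthogonal in $\mathcal H_k$, with $\|\phi_{k,j}\|_{\mathcal H_k}^2=1/\mu_{k,j}$.

*Proof of Theorem 3.* (i) Since $\|f^*\|_\infty\le dR^K$, clipping does not increase the error for large $n$. The exceptional event of Theorem 1 contributes $O(n^{-2}\log^2n)$ to the risk. This proves the upper bound.

For the lower bound, take any pair $(g,a)$ in the definition of $\mathcal J_d^*$. Truncate the eigenfunction expansions of the $a_{r,k}$ and shrink the pair slightly. This changes $\mathcal J(g,a)$ arbitrarily little, and Lemma B.1 applies to the new pair.

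(ii) Apply Lemma B.1 with a radius $R'<R$ close to $R$ and with $a_{r,k}=\phi_{k,r}$. Let $g_{r,k}$ be a multiple of the $r$th coordinate vector, with squared length just below $R'^2-\mu_{k,r}^{-1}$. Then $A_k=I$ and $\Gamma_k$ is diagonal. For small $\delta$, the set $\mathcal N$ of the lemma lies in the stated class. Let $R'\uparrow R$. $\square$

**Lemma B.1.** *Assume the setting of Theorem 3. Let $g_{r,k}\in\mathbb R^d$ and $a_{r,k}\in\operatorname{span}\{\phi_{k,j}:j\le j_0\}$ satisfy $|g_{r,k}|^2+\|a_{r,k}\|_{\mathcal H_k}^2<R^2$. For $\delta>0$, let $\mathcal N$ consist of the functions $\sum_r\prod_kf_{r,k}$ with $\|f_{r,k}\|_{\mathcal H_k}\le R$ and $\|f_{r,k}-a_{r,k}\|_{L_2}\le\delta$. Then*

$$\liminf_n\ \delta_n^{-1}\inf_{\hat f}\sup_{f^*\in\mathcal N}\mathrm E\|\hat f-f^*\|_{L_2}^2\ge C_{\rm P}\,\mathcal J(g,a).$$

*Proof.* In this proof, constants may depend on $(g,a)$ and $\delta$. We may set $g_{r,k}=0$ in the modes with $c_k=0$. Take the singular value decompositions

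$$\sum_rg_{r,k}\otimes\prod_{l\ne k}a_{r,l}=\sum_i\sqrt{\beta_{k,i}}\;u_{k,i}\otimes\chi_{k,i},\qquad\beta_{k,i}>0,$$

in $\mathbb R^d\otimes L_2$. Then $\mathcal J(g,a)=\sum_{k,i}(c_k\beta_{k,i})^p$.

*The prior.* Put

$$N_{k,i}=\Big(\frac{nc_k\beta_{k,i}(1+s)(1+2s)}{\sigma^2s}\Big)^p,\qquad V_{k,i,j}=\frac{\sigma^2}n\Big(\big(N_{k,i}/j\big)^{\frac1{2s}}-1\Big)$$

for $j_0<j<N_{k,i}$. Draw independent $z_{k,i,j}\sim N(0,V_{k,i,j})$, and define

$$h_{k,i}=\beta_{k,i}^{-1/2}\sum_jz_{k,i,j}\phi_{k,j},\qquad f_{r,k}=a_{r,k}+\sum_i\langle g_{r,k},u_{k,i}\rangle h_{k,i},\qquad f_z=\sum_r\prod_kf_{r,k}.$$

*The prior concentrates on $\mathcal N$.* A Riemann sum gives

$$\sum_j\frac{V_{k,i,j}}{\mu_{k,j}}\sim\frac{\sigma^2N_{k,i}^{1+1/s}}{nc_k}\int_0^1\big(x^{\frac1{2s}}-x^{\frac1s}\big)dx=\beta_{k,i},$$

and each summand is $O(n^{-p})$. Hence $\langle h_{k,i},h_{k,i'}\rangle_{\mathcal H_k}$ has mean $\mathbf 1\{i=i'\}+o(1)$ and variance $O(n^{-p})$. Also,

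$$\mathrm E\|h_{k,i}\|_{L_2}^2=O\big(n^{-1}N_{k,i}^{\max\{1,1/(2s)\}}\log n\big)=O(n^{-1/2}\log n).$$

These quantities are quadratic polynomials in Gaussian variables, for which all moment norms are equivalent. Markov's inequality with a high moment shows that each is within any fixed distance of its limit, with probability $1-O(n^{-4})$. Since $a_{r,k}\perp h_{k,i}$ in $\mathcal H_k$, it follows that $\Pr(f_z\notin\mathcal N)=O(n^{-4})$.

By projection, we may assume $\|\hat f\|_{L_2}\le dR^K$. Since $\mathrm E\|f_z\|_{L_2}^4=O(1)$, the Cauchy–Schwarz inequality shows that the maximal risk on $\mathcal N$ is at least the Bayes risk minus $O(n^{-2})$.

*The Bayes risk.* In the expansion of $f_z$, the part linear in $z$ is $\sum_{k,i,j}z_{k,i,j}\,\phi_{k,j}\chi_{k,i}$. The functions $\phi_{k,j}\chi_{k,i}$ are orthonormal, and each has frequencies above $j_0$ in exactly one mode. Every other term has such frequencies in no mode or in at least two. Thus $\langle f_z,\phi_{k,j}\chi_{k,i}\rangle_{L_2}=z_{k,i,j}$. By Bessel's inequality, the Bayes risk is at least the sum of the Bayes risks of these coordinates.

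The function $f_z$ is affine in each single coordinate $z_{k,i,j}$, with slope

$$D_{k,i,j}=\beta_{k,i}^{-1/2}\,\phi_{k,j}\sum_r\langle g_{r,k},u_{k,i}\rangle\prod_{l\ne k}f_{r,l}.$$

The quantity $\mathrm E\|D_{k,i,j}\|_{L_2}^2$ does not depend on $j$ and tends to one. Given the data and all other coordinates, $z_{k,i,j}$ is Gaussian with variance $(V_{k,i,j}^{-1}+n\|D_{k,i,j}\|_n^2/\sigma^2)^{-1}$. By Jensen's inequality, its Bayes risk is at least

$$\big(V_{k,i,j}^{-1}+(1+o(1))n/\sigma^2\big)^{-1}\ge(1-o(1))\,\frac{\sigma^2}n\Big(1-(j/N_{k,i})^{\frac1{2s}}\Big).$$

The sum over $j$ is

$$(1-o(1))\,\frac{\sigma^2N_{k,i}}{n(1+2s)}=(1-o(1))\,C_{\rm P}(c_k\beta_{k,i})^p\delta_n.$$

Summing over $k$ and $i$ proves the lemma. $\square$

### B.2 Evaluation of the constant

*Proof of Proposition 4.* Let $J_1$ denote the claimed value of $\mathcal J_1^*$. Note that $\gamma=p/(1-2p)$.

*Upper bound.* Let $M_k=\sum_rg_{r,k}\otimes\bigotimes_{l\ne k}a_{r,l}$, viewed as an operator from $\bigotimes_{l\ne k}\mathcal H_l$ to $\mathbb R^d$. Write $\|M_k\|_1$ for its trace norm, and put $T_{-k}=\bigotimes_{l\ne k}T_l$. The $k$th trace in $\mathcal J(g,a)$ equals $\sum_{i\le d}\sigma_i(M_kT_{-k}^{1/2})^{2p}$.

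Horn's inequality [21, Theorem 3.3.14] states that $\sum_{i\le d}\sigma_i(XY)^q\le\sum_{i\le d}\sigma_i(X)^q\sigma_i(Y)^q$ for $q>0$. Together with Hölder's inequality, it bounds the $k$th trace by

$$\|M_k\|_1^{2p}\,\mu_1^{(K-1)p}Z_d^{1-2p}.$$

By Banach's theorem [20], a symmetric multilinear form on a Euclidean space attains its norm at equal arguments. Apply this to the form $\sum_kx_k\prod_{l\ne k}y_l$ in the vectors $(x_k,y_k)\in\mathbb R^2$. Its norm is

$$\max_{x^2+y^2=1}Kxy^{K-1}=\sqrt K(1-1/K)^{(K-1)/2}.$$

Hence

$$\sum_k\|M_k\|_1\le\sum_r\sum_k|g_{r,k}|\prod_{l\ne k}\|a_{r,l}\|_{\mathcal H_l}\le dR^K\sqrt K(1-1/K)^{(K-1)/2}.$$

Since $\sum_k\|M_k\|_1^{2p}\le K^{1-2p}(\sum_k\|M_k\|_1)^{2p}$, we obtain $\mathcal J_d^*\le J_1d^{2p}Z_d^{1-2p}$.

*Lower bound.* For $\nu\in\mathbb N^K$, put $\pi_\nu=\prod_k(\mu_{\nu_k}/\mu_1)$. Let $S$ consist of $\lceil d/2\rceil$ indices with the largest $\pi_\nu$, with ties broken in favor of smaller $\sum_k\nu_k$. Then $\Sigma:=\sum_{\nu\in S}\pi_\nu^\gamma\ge Z_d/2$. The set $S$ is closed under replacing a coordinate by one, so

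$$\sum_{\nu\in S:\,\nu_k=1}\pi_\nu^\gamma\ge\Sigma/\zeta\qquad\text{for every }k.$$

Put $d_\nu=\lceil d\pi_\nu^\gamma/(2\Sigma)\rceil$. The sum of these integers is less than $d/2+\lceil d/2\rceil$, and hence at most $d$. Choose orthonormal vectors $e_\nu\in\mathbb R^d$ for $\nu\in S$. For each $\nu\in S$, use $d_\nu$ components with

$$g_{r,k}=RK^{-1/2}e_\nu,\qquad a_{r,k}=R\sqrt{(1-1/K)\mu_{\nu_k}}\;\phi_{k,\nu_k},$$

and set the remaining components to zero.

In mode $k$, project $\mathbb R^d$ onto the span of the $e_\nu$ with $\nu_k=1$. This does not increase any singular value, and it leaves a diagonal operator. Using $2p\gamma+p=\gamma$, we get

$$\mathcal J(g,a)\ge\frac{J_1}K\sum_k\sum_{\nu\in S:\,\nu_k=1}(d_\nu^2\pi_\nu)^p\ge J_1\Big(\frac d{2\Sigma}\Big)^{2p}\frac\Sigma\zeta\ge\frac{J_1d^{2p}Z_d^{1-2p}}{2\zeta}.$$

For $d=1$, the first inequality reads $\mathcal J(g,a)\ge J_1$. Together with the upper bound, this gives $\mathcal J_1^*=J_1$. $\square$
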